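# Security Values of Smooth MinSup Problems with Qualified Quasi-variational Inequality Constraints Are Generically Stable up to Three Leader Variables, and Not Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

The security value of a MinSup problem with quasi-variational inequality constraints can jump under uniformly small perturbations of the data. We ask whether this happens only for exceptional problems, and find that the answer depends on the number $d$ of leader variables. We consider smooth finite-dimensional data on compact sets, with convex lower level constraints whose active gradients are linearly independent. If $d\le 3$, almost every small cubic polynomial modification of the lower level makes the security value stable, for all continuous objectives. For every $d\ge4$ there is an affine problem, with a variational inequality on a four-dimensional cube, such that all $C^1$-close problems are unstable. On this same neighborhood, every scheme that rounds the corner of the complementarity condition convexly, and identically in each coordinate, misses the security value by a fixed amount. These schemes include the logarithmic barrier, logit responses, and Chen–Mangasarian smoothing with even unimodal densities. The logit approximation also fails on an open set of finite games.

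## 1 Introduction

In a two-stage model, a leader chooses $x$ in a set $H$, and the lower level answers with a solution of

$$(QVI)(x)\qquad \text{find } u\in S(x,u)\ \text{ such that }\ \langle A(x,u),u-w\rangle\le 0\quad\forall\, w\in S(x,u).$$

Here $K\subseteq\mathbb R^h$, $A:H\times K\to\mathbb R^h$, and $S$ is a set-valued map from $H\times K$ to $K$. Let $\mathcal Q(x)$ be the solution set and $f$ the cost of the leader. An optimistic leader counts on the best element of $\mathcal Q(x)$. A pessimistic leader guards against the worst one, and so faces a MinSup problem with *security value*

$$\omega=\inf_{x\in H}\varphi(x),\qquad \varphi(x)=\sup_{u\in\mathcal Q(x)}f(x,u).$$

Lignola and Morgan [14] showed that the values $\omega_n$ of problems with uniformly convergent data need not converge to $\omega$. In line with earlier work on weak Stackelberg problems [15], they recovered $\omega$ by relaxing the lower level with a tolerance and taking two limits, first in $n$ and then in the tolerance. Their counterexample has $A\equiv0$. This leaves open whether the relaxation is needed only for degenerate data. If so, one could ordinarily replace the lower level by a convenient approximation, such as the smooth equations used for optimistic problems [4], [6], and take a single limit.

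The later work known to us does not decide this. The approximations in [2] and, for optimistic problems, in [18] again relax the lower level; see [20, Section 2] for a recent survey. The pathologies in [1] and [3] concern specially constructed data. The genericity results in [11] and [19] concern optimistic problems. By [10], small perturbations cannot always make the lower level regular at every $x$, but singular solutions need not make the value unstable.

The aim of this paper is to answer the question. Let $H\subseteq\mathbb R^d$.

(i) If $d\le3$, the data are smooth, and the lower level constraints are convex with linearly independent active gradients, then stability is generic (Theorem 4.1). Under these assumptions on the data, the optimistic value is generically stable for every $d$ (Proposition 4.1).

(ii) If $d\ge4$ and $h\ge4$, there is a $C^1$-open set of problems with box constraints whose security values are unstable (Corollary 5.1). For $h=4$, a single such set defeats all the rounding schemes defined in Section 5 (Theorem 5.1). The logit scheme also fails on an open set of finite games (Corollary 5.2).

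Section 2 collects the tools. Section 3 expresses the least possible limit of $(\omega_n)_n$ through the fixed point index, by adapting O'Neill's argument on essential sets [17]. Sections 4 and 5 prove (i) and (ii).

Two ingredients come from linear complementarity theory. Howe [9] found a $4\times4$ matrix of degree zero whose complementarity problem is solvable for every right-hand side (see also [5, Chapter 6]). Our example adds a cyclic term to a map of his type. The three-dimensional case of Lemma 4.3 is close to the geometric studies of Q-matrices in [12] and [7], and we claim no novelty for its piecewise linear content. To our knowledge, the threshold for security values and the failure of all roundings are new.

## 2 Preliminaries

Throughout, $H$ is a compact metric space, $K\subset\mathbb R^h$ is compact and convex with nonempty interior, and the following hold:

$L_1)$ $S$ is Hausdorff continuous, with nonempty closed convex values in $K$;

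$L_2)$ $A$ is continuous;

$U_1)$ $f$ is real-valued and continuous.

A *perturbation* is a sequence $(A_n,S_n,f_n)_n$ of such data converging uniformly to $(A,S,f)$. Its solution maps and security values are denoted by $\mathcal Q_n$ and $\omega_n$. The value $\omega$ is *stable* if $\omega_n\to\omega$ for every perturbation.

Let $\Pi_C$ be the Euclidean projection onto $C$. The set $\mathcal Q(x)$ consists of the fixed points of

$$T(x,u)=\Pi_{S(x,u)}\big(u-A(x,u)\big),$$

so it is nonempty and compact. The projection is jointly continuous in the point and the set. Hence the maps $T_n$ of a perturbation converge uniformly to $T$, and

$$x_n\to x,\quad u_n\in\mathcal Q_n(x_n),\quad u_n\to u\quad\Longrightarrow\quad u\in\mathcal Q(x).\tag{1}$$

Put $v_x(u)=u-T(x,\Pi_Ku)$ for $u\in\mathbb R^h$. If $C$ is open and closed in $\mathcal Q(x)$, its *index* is the Brouwer degree $\deg(v_x,U,0)$. Here $U$ is any bounded open set with $U\cap\mathcal Q(x)=\overline U\cap\mathcal Q(x)=C$. The whole set $\mathcal Q(x)$ has index $1$.

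We use the standard properties of the degree and two classical theorems.

- *Hopf's theorem* [13]. Let $W\subset\mathbb R^h$ be bounded, open and connected. If a continuous $v:\overline W\to\mathbb R^h$ has no zero on $\partial W$ and $\deg(v,W,0)=0$, then $v|_{\partial W}$ has a continuous extension to $\overline W$ without zeros.
- *Parametric transversality* [8]. If a $C^\infty$ map $(z,p)\mapsto\Phi(z,p)$ between finite-dimensional manifolds is transverse to a submanifold, then so is $\Phi(\cdot,p)$ for almost every $p$.

**Lemma 2.1** *Let $W\subset\mathbb R^h$ be bounded, open and connected, and let $B\subset W$ be a closed ball. Let $v:\overline W\to\mathbb R^h$ be continuous, with $\|v\|=\delta>0$ on $\partial W$. Then $v|_{\partial W}$ has a continuous extension $v'$ with $\|v'\|\le\delta$ and no zeros outside $B$. If $\deg(v,W,0)=0$, it can be chosen without zeros.*

**Proof**
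If $h=1$, take $v'$ constant on each side of $B$ and affine on $B$. Let $h\ge2$. If the degree is zero, apply Hopf's theorem. Otherwise prescribe on $B$ a map with the same degree, and apply Hopf's theorem on the connected set $W\setminus B$. In both cases, compose with the radial retraction onto the ball of radius $\delta$. $\square$

We write $t^\pm=\max(\pm t,0)$ and $\mathbf 1=(1,\dots,1)$. Scalar functions act on vectors coordinatewise.

## 3 Bounding perturbed security values

**Example 3.1** Let $S\equiv K=[-1,1]$, $A(x,u)=u^2+x$ and $f(x,u)=u$. If $H=\{0\}$, then $\mathcal Q(0)=\{-1,0\}$ and $\omega=0$, while $A+1/n$ gives $\omega_n=-1$. If $H=[-1,1]$, the leader can remove the solution $u=0$ by choosing $x>0$, and $\omega=-1$ is stable.

The solution that disappears here has index zero. This suggests defining

$$\varphi^*(x)=\sup_C\,\min_{u\in C}f(x,u),\qquad \omega^*=\inf_{x\in H}\varphi^*(x),$$

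where $C$ ranges over the open and closed subsets of $\mathcal Q(x)$ with nonzero index.

**Proposition 3.1** *Assume $L_1)$, $L_2)$ and $U_1)$. Every perturbation satisfies*

$$\omega^*\le\liminf_n\omega_n\le\limsup_n\omega_n\le\omega,\tag{2}$$

*and some perturbation with $f_n=f$ satisfies $\omega_n\to\omega^*$. Consequently, $\omega$ is stable if and only if $\omega=\omega^*$.*

**Proof**
By (1), $\limsup_n\omega_n\le\varphi(x)$ for every $x$, which gives the last inequality.

For the first one, pass to a subsequence realizing the lower limit along which $1/n$-optimal decisions $x_n$ converge to some $x$. Let $C\subseteq\mathcal Q(x)$ have nonzero index, with $U$ as in Section 2. For large $n$, the map $u-T_n(x_n,\Pi_Ku)$ has nonzero degree on $U$, so there is $u_n\in\mathcal Q_n(x_n)\cap U$. The cluster points of $(u_n)_n$ lie in $C$. Thus $\liminf_n\omega_n\ge\min_Cf(x,\cdot)$, and so $\liminf_n\omega_n\ge\varphi^*(x)\geq\omega^*$.

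Now fix $\delta>0$ and choose $x_0$ with $\varphi^*(x_0)\le\omega^*+\delta$. Put $v=v_{x_0}$ and $Y=\{u\in K: f(x_0,u)\le\varphi^*(x_0)\}$. Finitely many components of the bounded open set $\{\|v\|<\delta\}$ meet $\mathcal Q(x_0)$. Each of them on which $v$ has nonzero degree contains a point of $Y$. Applying Lemma 2.1 to these finitely many components gives a continuous $v'$ whose zeros are within $\delta$ of $Y$, and $\Delta=v-v'$ satisfies $\|\Delta\|\le2\delta$.

Let $\theta$ be a homothety of ratio $1-O(\delta)$, centered at a fixed interior point of $K$, that maps the closed $2\delta$-neighborhood of $K$ into $K$. For $u\in K$, put $z=\theta^{-1}u$ and $\bar z=\Pi_Kz$, and define

$$S^\delta(x,u)=\theta\big(S(x,\bar z)+\Delta(z)\big),\qquad A^\delta(x,u)=u-\theta\big(\bar z-A(x,\bar z)+\Delta(z)\big).$$

These data satisfy $L_1)$ and $L_2)$, and converge uniformly to $S$ and $A$ as $\delta\to0$. Projections commute with translations and homotheties, so

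$$T^\delta(x_0,u)=\theta\big(T(x_0,\bar z)+\Delta(z)\big)=\theta\big(z-v'(z)\big).$$

Every solution at $x_0$ therefore has $v'(z)=0$ and lies within $O(\delta)$ of $Y$. By uniform continuity of $f$, the new security value is at most $\omega^*+o(1)$. Take $\delta=1/n$ and use (2). $\square$

**Remark 3.1** The proof of (2) applies to the fixed points of any continuous maps $T_n:H\times K\to K$ converging uniformly to $T$. When $\omega$ is stable, all such approximations converge to it.

## 4 Generically stable security values

We consider the following assumptions:

$U_2)$ $H\subset\mathbb R^d$ is compact and is a finite union of smooth submanifolds, called *strata* (for instance, a polytope or a ball);

$L_3)$ $A$ and $s_1,\dots,s_k$ are $C^\infty$ on the ambient Euclidean spaces and, for $(x,u)\in H\times K$, the functions $s_j(x,u,\cdot)$ are convex and

$$S(x,u)=\{w\in\mathbb R^h: s_j(x,u,w)\le0,\ j=1,\dots,k\}$$

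is a nonempty subset of $\operatorname{int}K$;

$L_4)$ at each $w\in S(x,u)$, the gradients $\nabla_ws_j(x,u,w)$ of the active constraints are linearly independent.

They imply Slater's condition and $L_1)$. Let $p=(p_0,p_1,\dots,p_k)$ range over the polynomial maps of degree at most three from $\mathbb R^h$ to $\mathbb R^h\times\mathbb R^k$. The *problem modified by $p$* has data

$$A(x,u)+p_0(u),\qquad s_j(x,u,w)+p_j(u).$$

By Slater's condition and compactness, $L_3)$ and $L_4)$ persist for $p$ in a neighborhood of $0$. We call such $p$ *small*.

**Theorem 4.1** *Assume $U_2)$, $L_3)$, $L_4)$ and $d\le3$. For Lebesgue almost every small $p$, the modified problem has a stable security value for every continuous $f$.*

Stability here refers to all the perturbations of Section 2, which need not be smooth. We will show that the leader can remove all isolated solutions of index zero at once, by an arbitrarily small change of $x$.

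We first describe the problem near a solution $u_0\in\mathcal Q(x_0)$. Put $a_j(x,u)=-s_j(x,u,u)$ and $J=\{j:a_j(x_0,u_0)=0\}$. Complete the vectors $n_j(x,u)=-\nabla_ws_j(x,u,u)$, $j\in J$, by coordinate vectors to obtain the columns of a matrix $N(x,u)$ invertible at $(x_0,u_0)$. Set $b=N^{-1}A$, with $b_j$ the coefficient of $n_j$. Near $(x_0,u_0)$, the Karush–Kuhn–Tucker conditions say that $u\in\mathcal Q(x)$ exactly when $\min(a_j,b_j)=0$ for $j\in J$ and the other coordinates of $b$ vanish.

Let $I=\{j\in J:b_j(x_0,u_0)=0\}$, and number its elements $1,\dots,m$. Let $c$ collect the $a_j$ with $j\in J\setminus I$ and the coordinates of $b$ not indexed by $J$. Locally,

$$u\in\mathcal Q(x)\iff \Phi(x,u):=(a_I,b_I,c)(x,u)=(t^+,t^-,0)\ \text{ for some }t\in\mathbb R^m.\tag{3}$$

The map $\Phi$ takes values in $\mathbb R^{h+m}$ and vanishes at $(x_0,u_0)$. Put

$$L=D_u\Phi(x_0,u_0),\qquad \mathcal E=\mathbb R^{h+m}/\operatorname{range}L,\qquad e=\dim\mathcal E=m+\dim\ker L.$$

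Let $\alpha_i,\beta_i\in\mathcal E$ be the classes of the coordinate vectors corresponding to $a_i,b_i$, for $i\in I$. We call the solution *regular* if $e=0$ and *singular* otherwise. Finally, define

$$G(t,u)=(t^+,t^-,0)-\Phi(x_0,u_0+u).$$

**Lemma 4.1** *If $u_0$ is isolated in $\mathcal Q(x_0)$, its index equals, up to sign, the local degree of $G$ at $0$. Regular solutions are isolated and have index $\pm1$.*

**Proof**
Fix $x=x_0$. For $u$ near $u_0$ and $\tau\in[0,1]$, let $T_\tau(u)$ be the minimizer in $w$ of

$$\langle A(x_0,u),w-u\rangle+\tfrac{1-\tau}2\|w-u\|^2+\tfrac\tau2\|N^{\top}(w-u)\|^2$$

subject to $(1-\tau)s_j(x_0,u,w)-\tau(a_j+\langle n_j,w-u\rangle)\le0$ for $j\in J$. By convexity, a Slater point of the original constraints is one for these constraints. Thus $T_\tau(u)$ is continuous in $(\tau,u)$.

The optimality conditions at $w=u$ do not depend on $\tau$, so neither do the fixed points. Near $u_0$ we have $T_0=T(x_0,\cdot)$. Solving the problem for $\tau=1$ in the variable $N^\top(w-u)$ gives, up to the order of coordinates,

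$$N^\top\big(u-T_1(u)\big)=(\min(a_I,b_I),c).$$

So the index is, up to sign, the local degree of $(\min(a_I,b_I),c)$.

Subtracting the second block of $G$ from the first gives $t-(a_I-b_I)$. Take this as a new variable in place of $t$. Where it vanishes, the other blocks are $-(\min(a_I,b_I),c)$. Hence $G$ has the same degree up to sign. If $e=0$, then $m=0$ and $G$ is a local diffeomorphism. $\square$

**Lemma 4.2** *Let $d\le3$. For almost every small $p$, the following hold at each point $x_0$ of each stratum $\Sigma$.*

(a) *For distinct $u^1,\dots,u^r\in\mathcal Q(x_0)$ with $r\le4$, the map $(x,w^1,\dots,w^r)\mapsto(\Phi^l(x,w^l))_{l\le r}$, with $x\in\Sigma$, is a submersion at $(x_0,u^1,\dots,u^r)$. There are at most three singular solutions.*

(b) *Each singular solution is of one of three types:*

- *$e=1$;*
- *$e=2$, and $\alpha_i,\beta_i$ are independent for some $i\in I$;*
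- *$e=m=3$, and any three of the six vectors $\alpha_i,\beta_i$ are independent.*

**Proof**
There are finitely many choices of $\Sigma$, $J$, $I$ and of the coordinate vectors in $N$, and $N$ does not depend on $p$. It suffices to treat each choice separately.

Cubic polynomials take arbitrary values at four distinct points. So the map in (a) is a submersion with respect to $p$, and parametric transversality gives the first claim. The tangent space of $\Sigma$ must then map onto the direct sum of the spaces $\mathcal E^l$. Hence $\sum_le_l\le3$, which excludes four singular solutions.

The pair $(\Phi,D_u\Phi)$ is also a submersion with respect to $p$, and $(x,u)$ has dimension at most $h+3$. Therefore, for almost every $p$, this pair avoids $\{0\}\times\mathcal B$ whenever $\mathcal B$ is a given submanifold of $(h+m)\times h$ matrices with

$$m+\operatorname{codim}\mathcal B>3.$$

The matrices with cokernel of dimension $e$ form a submanifold of codimension $e(e-m)$. So we may assume $m+e(e-m)\le3$. For $e\ge2$ this leaves $(e,m)=(2,1),(2,2),(3,3)$, where $m+e(e-m)$ equals $3,2,3$ respectively.

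On each of these submanifolds, $L\mapsto\operatorname{range}L$ is a submersion onto a Grassmannian. Represent the quotient map onto $\mathcal E$ by an $e\times(h+m)$ matrix; the $\alpha_i,\beta_i$ are among its columns. Dependence of $e$ given columns is an algebraic condition of codimension at least one. This settles $(2,1)$ and $(3,3)$. For $(2,2)$, dependence of both disjoint pairs $\alpha_1,\beta_1$ and $\alpha_2,\beta_2$ has codimension two, and is excluded too. In each case we split the algebraic set in the Grassmannian into finitely many submanifolds and take their preimages as $\mathcal B$. $\square$

**Lemma 4.3** *Let $u_0$ be an isolated solution of index zero, of one of the types in Lemma 4.2(b). Then the image under $G$ of some neighborhood of $0$ is disjoint from a nonempty open cone.*

**Proof**
Put $G_1(t,u)=(t^+,t^-,0)-Lu$. The difference $G-G_1$ is smooth, with zero value and derivative at $0$. Identifying the target with $\operatorname{range}L\times\mathcal E$, we have

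$$G_1(t,u)=\big(g_0(t)-Lu,\ g(t)\big),\qquad g(t)=\sum_{i=1}^m(t_i^+\alpha_i+t_i^-\beta_i),$$

with $g_0$ piecewise linear.

*Step 1.* Suppose that, after renumbering $I$, we have $m\ge e-1$ and a linear surjection $\Lambda:\mathcal E\to\mathbb R^{e-1}$ such that

$$(t_1,\dots,t_{e-1})\mapsto\Lambda\sum_{i<e}(t_i^+\alpha_i+t_i^-\beta_i)\quad\text{is a homeomorphism of }\mathbb R^{e-1}.\tag{4}$$

The variables $t$, together with coordinates of $u$ along $\ker L$, are $e$ in number. Let $z$ be the one other than $t_1,\dots,t_{e-1}$. Define $\Psi$ by listing the component of $G$ in $\operatorname{range}L$, the image under $\Lambda$ of its component in $\mathcal E$, and $z$.

The same construction with $G_1$ gives a piecewise linear bijection, since one can solve successively for $z$, for $t_1,\dots,t_{e-1}$, and for the rest of $u$. This bijection is bi-Lipschitz. Near $0$, $\Psi$ differs from it by a map with arbitrarily small Lipschitz constant. So $\Psi$ is a bi-Lipschitz homeomorphism between neighborhoods of $0$.

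In suitable linear coordinates on the target,

$$G\circ\Psi^{-1}(y,z)=(y,\gamma(y,z)),$$

where $\gamma$ is real-valued and $M$-Lipschitz for some $M$. The zero of $\gamma(0,\cdot)$ at $0$ is isolated and, by Lemma 4.1, has degree zero. So this function does not change sign; say $\gamma(0,\cdot)\ge0$. Then $\gamma(y,z)\ge-M\|y\|$, and the cone $\{(y,\zeta):\zeta<-M\|y\|\}$ is omitted.

Condition (4) is void for $e=1$. For $e=2$, take $\Lambda\alpha_1=1$ and $\Lambda\beta_1=-1$.

*Step 2.* Let $e=m=3$. The linear relation among $\alpha_1,\beta_1,\alpha_2,\beta_2$ has four nonzero coefficients. Multiplying these vectors by positive numbers only reparametrizes $t_1$ and $t_2$ in $g$, so we may take the coefficients to be $\pm1$. Put $\mu_i=(\alpha_i+\beta_i)/2$ and $\nu_i=(\alpha_i-\beta_i)/2$, so that

$$t_i^+\alpha_i+t_i^-\beta_i=|t_i|\mu_i+t_i\nu_i.$$

The relation says that one of $\mu_1,\nu_1$ equals, up to sign, one of $\mu_2,\nu_2$.

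If it involves $\mu_1$, then $\nu_1,\nu_2,\mu_2$ is a basis. Let $\Lambda$ take the first two coordinates in this basis. The map in (4) is then $(t_1,t_2)$ or $(t_1,t_2\pm|t_1|)$, and Step 1 applies. The case of $\mu_2$ is symmetric.

*Step 3.* In the remaining case we may assume $\nu_1=\nu_2$, replacing $t_2$ by $-t_2$ if necessary. In the basis $\mu_1,\mu_2,\nu_1$,

$$g(t)=(|t_1|,|t_2|,t_1+t_2)-t_3^+v-t_3^-v',\qquad v=-\alpha_3,\quad v'=-\beta_3.$$

The image of the first term is $\Gamma=\partial C_+\cup\partial C_-$, where $C_\pm$ are the convex cones

$$C_\pm=\{(X,Y,Z):|X-Y|\le\pm Z\le X+Y\}.$$

This parametrization of $\Gamma$ is injective except over the ray $C_+\cap C_-=\mathbb R_+(1,1,0)$. By independence, $v,v'\notin\Gamma$. Thus $g$ and $G_1$ vanish only at $0$, and $G-G_1=o(\|G_1\|)$. It follows that $g$ has degree zero.

Suppose exactly one of $v,v'$ lies in $C_+\cup C_-$. For generic $y$, the broken line $t_3\mapsto y+t_3^+v+t_3^-v'$ crosses one of $\partial C_\pm$ an odd number of times and the other an even number of times. The degree of $g$ would be odd.

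Suppose $v,v'$ lie in different cones, say $v\in C_+$ and $v'\in C_-$. Move them within the interiors of these cones to $(1,1,1)$ and $(1,1,-1)$. This preserves the degree and gives

$$(|t_1|-|t_3|,\ |t_2|-|t_3|,\ t_1+t_2-t_3).$$

The point $(0,0,1)$ has four preimages, with sign patterns $({+}{+}{-})$, $({+}{+}{+})$, $({+}{-}{-})$ and $({-}{+}{-})$. At each of them the Jacobian has the sign of $t_1t_2t_3$. The degree would be $2$.

So $v,v'$ lie in the interior of the same cone, or both lie outside $C_+\cup C_-$. In the first case the broken line with $y=v$ misses $\Gamma$. In the second case take $y=-(1,1,0)\notin C_+\cup C_-$. If $y+\tau v\in C_\pm$ with $\tau>0$, adding $(1,1,0)$ would give $v\in C_\pm$. The same holds for $v'$, so this broken line also misses $\Gamma$.

Hence $g$ is not onto, and $G_1$ omits some vector $q$. The image of $G_1$ is a closed cone and $G-G_1=o(\|G_1\|)$. Near $0$, $G$ therefore omits an open cone around $q$. $\square$

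**Proof of Theorem 4.1**
Take $p$ as in Lemma 4.2. Fix $x_0\in H$ and local coordinates on a stratum containing it. Let $Z=\{u^1,\dots,u^r\}$ be the set of isolated solutions of index zero. They are singular, so $r\le3$.

Every other solution is either isolated with nonzero index, or is a limit of regular solutions, because only finitely many solutions are singular. By the definition of $\varphi^*$ and continuity,

$$f(x_0,u)\le\varphi^*(x_0)\qquad\forall\,u\in\mathcal Q(x_0)\setminus Z.\tag{5}$$

For each $l$, choose $q^l$ in the cone given by Lemma 4.3. By Lemma 4.2(a), there are $\xi,\zeta^1,\dots,\zeta^r$ with $D\Phi^l(x_0,u^l)(\xi,\zeta^l)=q^l$ for all $l$. If $Z$ is empty, take $\xi=0$. Put $x_\tau=x_0+\tau\xi$. Then

$$\Phi^l(x_\tau,u^l+u+\tau\zeta^l)=\Phi^l(x_0,u^l+u)+\tau q',$$

where $q'\to q^l$ as $(\tau,u)\to0$.

Let $\tau>0$ and $u$ be small. If $u^l+u+\tau\zeta^l$ belonged to $\mathcal Q(x_\tau)$, then (3) would give $G^l(t,u)=\tau q'$ for a small $t$, contrary to Lemma 4.3. Thus $\mathcal Q(x_\tau)$ misses a fixed neighborhood of $Z$ for all small $\tau>0$. By (1) and (5),

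$$\omega\le\limsup_{\tau\downarrow0}\varphi(x_\tau)\le\varphi^*(x_0).$$

Since $x_0$ is arbitrary, $\omega\le\omega^*$, and Proposition 3.1 concludes the proof. $\square$

The optimistic problem needs no restriction on $d$.

**Proposition 4.1** *Assume $U_2)$, $L_3)$ and $L_4)$, with $d$ arbitrary. For almost every small $p$ and every continuous $f$, the optimistic values $\min_x\min_{u\in\mathcal Q_n(x)}f_n(x,u)$ of any perturbation of the modified problem converge to its optimistic value.*

**Proof**
As in Lemma 4.2, we may assume on each stratum that $\Phi$ is a submersion at its zeros, and that $(\Phi,D_u\Phi)$ is transverse to $\{0\}\times\mathcal B$ for each manifold $\mathcal B$ of matrices of fixed rank. The first property shows that pairs $(x,u)$ with $m=0$ are dense in the graph of $\mathcal Q$. Over a stratum these pairs form a manifold. By the second property, the singular ones lie locally in finitely many submanifolds of positive codimension.

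Hence regular pairs are dense in the graph. They have nonzero index and so persist under perturbations, which bounds the upper limit of the values. The bound on the lower limit follows from (1). $\square$

### Variational inequality constraints case

When $S$ does not depend on $u$, it is enough to modify the operator.

**Corollary 4.1** *Assume $U_2)$, $L_3)$, $L_4)$ and $d\le3$, and let the functions $s_j(x,u,w)$ be independent of $u$. For almost every $p_0$, the problem with data $(A+p_0,S)$ has a stable security value for every continuous $f$.*

**Proof**
Only the transversality in Lemma 4.2 needs checking. The gradients $\nabla_ua_j=n_j$, $j\in J$, are now independent. So variations of $u$ move the values of $a_J$ freely, while $p_0$ moves the values of $b$ freely. This gives (a).

Each manifold $\mathcal B$ used for (b) is invariant under right multiplication by invertible matrices. Its tangent space therefore supplies arbitrary variations of the independent rows $\nabla_ua_j$. Variations of $u$ supply the values of $a_J$, and $p_0$ supplies the values and gradients of $b$. This gives transversality to $\{0\}\times\mathcal B$. $\square$

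## 5 Persistently unstable security values

Let $h=4$, $K=[-1,2]^4$ and $S\equiv[0,1]^4$. In this section $\|\cdot\|$ is the maximum norm. With $\pi=\Pi_{[0,1]}$, the lower level reads $u=\pi(u-A(x,u))$.

A *rounding* is a sequence of continuous functions $\pi_n:\mathbb R\to[0,1]$ converging to $\pi$ uniformly on compact sets and such that, for some $\ell\in(0,1)$ and all large $n$:

$R_1)$ $\pi_n$ is convex, nondecreasing and $1$-Lipschitz on $[-\ell,\ell]$;

$R_2)$ $\pi_n$ is differentiable at some $o_n\in(-\ell,\ell)$, with $\pi_n'(o_n)=1/2$.

Condition $R_2)$ follows from the others when the $\pi_n$ are differentiable. The rounded security values are

$$\omega(A,f;\pi_n)=\inf_{x\in H}\max\{f(x,u):u=\pi_n(u-A(x,u))\}.$$

**Example 5.1** The following are roundings, with $\ell=1/2$.

(a) The convolutions of $\pi$ with $n\chi(n\,\cdot)$, where $\chi$ is an even probability density, nonincreasing on $\mathbb R_+$. This is the smoothing of Chen and Mangasarian [4].

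(b) The inverses of $u\mapsto u+\mu_n\psi(u)$ on $(0,1)$, where $\mu_n\downarrow0$ and

$$\psi(u)=\frac1{1-u}-\frac1u\qquad\text{or}\qquad\psi(u)=\log\frac u{1-u}.$$

Both functions are increasing, and concave on $(0,1/2]$. The rounded equation is $A(x,u)+\mu_n\psi(u)=0$, the logarithmic barrier equation or the logit equilibrium equation [16].

(c) The inverses of $u\mapsto u-\frac2n(1-u)^n$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $n\geq 2$ the derivative of this function decreases from $3$ to $1$. The rounded problem is the variational inequality on the same cube with operator

$$A_{n,i}(x,u)=A_i(x,u)-\tfrac2n\big(1-\pi(u_i)\big)^n,\tag{6}$$

so it is a perturbation in the sense of Section 2.

Fix $\eta=1/48$. For $\rho:\mathbb R\to\mathbb R$, define $F_\rho:\mathbb R^4\to\mathbb R^4$ by

$$\begin{aligned}F_\rho(t)_j&=\rho(t_j)-\rho(t_4)+\eta\,(t_{j+1}-t_{j-1}),\qquad j=1,2,3,\\ F_\rho(t)_4&=t_4-\tfrac25(t_1+t_2+t_3),\end{aligned}$$

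where $j\pm1$ is taken cyclically in $\{1,2,3\}$. Write $F$ for the case $\rho(t)=|t|$. There are matrices $B_1,B_2$, independent of $\rho$, such that

$$F_\rho(t)=B_1\frac{\rho(t)+t}2+B_2\frac{\rho(t)-t}2 .$$

The matrix $B_2$ is invertible. Indeed, let $B_2w=0$, and let $\bar w$ be the mean of $w_1,w_2,w_3$. Then $\bar w=w_4=\frac65\bar w$, so $w_4=0$. The first three equations now give $\|w\|\le2\eta\|w\|$, so $w=0$.

Let $H\subset\mathbb R^d$, $d\ge4$, be compact with nonempty interior. Choose an affine surjection $\lambda:\mathbb R^d\to\mathbb R^4$ that vanishes at an interior point of $H$ and satisfies $\|\lambda\|\le10^{-3}$ on $H$. Consider the affine data

$$A^0(x,u)=B_2^{-1}\big(\lambda(x)-B_1u\big),\qquad f^0(x,u)=1-u_1-u_2-u_3-u_4 .$$

For $\kappa>0$, let $\mathcal U_\kappa$ be the set of continuous pairs $(A,f)$ such that, on $H\times[0,1]^4$ and with $D=B_2(A-A^0)$,

$$\|D(x,u)\|\le\kappa,\qquad\|D(x,u)-D(x,u')\|\le\kappa\|u-u'\|,\qquad|f-f^0|\le\kappa .$$

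This set contains a $C^1$-neighborhood of $(A^0,f^0)$.

**Theorem 5.1** *Let $d\ge4$, and let $H$, $A^0$, $f^0$ be as above. There is $\kappa\in(0,10^{-4}]$ such that:*

(i) *every $(A,f)\in\mathcal U_\kappa$ has security value $\omega\ge3/4$;*

(ii) *for every rounding $(\pi_n)_n$ and every sequence $(A_n,f_n)_n$ in $\mathcal U_\kappa$, in particular every constant sequence,*

$$\limsup_n\ \omega(A_n,f_n;\pi_n)\le\kappa .$$

The first lemma shows that the leader cannot remove the exact solutions near the vertex $0$.

**Lemma 5.1** *Let $E:\mathbb R^4\to\mathbb R^4$ be continuous, with $\|E(t)\|\le\|t\|/48$. For every $y\in\mathbb R^4$, the equation $F(t)+E(t)=y$ has a solution with $\|t\|\le48\|y\|$.*

**Proof**
Move the terms containing $\eta$ from $F$ into $E$, so that $\|E(t)\|\le\|t\|/16$. Choose $i\in\{1,2,3,4\}$ at which the vector $(y_1,y_2,y_3,0)$ has a largest coordinate. Let $F^i$ be obtained from what remains of $F$ by replacing $|t_i|$ with $t_i$.

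Put $\mu=\|F^i(t)\|$. Then $\big||t_j|-|t_4|\big|\le\mu$ for $j\le3$. For every sign vector $\epsilon\in\{\pm1\}^4$, the number

$$\sigma(\epsilon)=\epsilon_4-\tfrac25(\epsilon_1+\epsilon_2+\epsilon_3)$$

has modulus at least $1/5$. The fourth coordinate of $F^i$ therefore gives $\mu\ge\frac15|t_4|-\frac65\mu$. Hence $|t_4|\le11\mu$, and

$$\|F^i(t)\|\ge\|t\|/12 .$$

The preimages of $(0,0,0,1)$ under $F^i$ are the points $\epsilon/\sigma(\epsilon)$ with $\epsilon_i=1$ and $\sigma(\epsilon)>0$. Near each of them $F^i$ is linear and invertible. There are seven if $i=4$, and three otherwise. So $F^i$ has odd degree.

Since $\|F^i(t)+\tau E(t)\|\ge\|t\|/48$ for $\tau\in[0,1]$, there is $t$ with $F^i(t)+E(t)=y$ and $\|t\|\le48\|y\|$. By the first three equations and the choice of $i$,

$$t_i\ge|t_j|-2\|E(t)\|\ge|t_j|-\|t\|/8\qquad\forall\,j\ne i.$$

If $t_i<0$, all coordinates of $t\ne0$ would have modulus at most $\|t\|/8$, which is impossible. So $t_i=|t_i|$, and $t$ solves the original equation. $\square$

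The second lemma shows that a value is omitted once the corner is rounded. Its first three equations describe equilateral triangles inscribed in a rescaled graph of $\rho$. A sharp corner carries arbitrarily small triangles, and a rounded corner does not.

**Lemma 5.2** *Put $y^*=\frac\eta5(1,1,1,0)$. There is an absolute constant $c_0>0$ with the following property. Let $\rho:\mathbb R\to\mathbb R$ be convex, $1$-Lipschitz and minimal at $0$. Let $\pm\eta\in\partial\rho(\tau_\pm)$, and put $r=\tau_+-\tau_-$. Then*

$$\|F_\rho(t)-ry^*\|\ge c_0\,(r+\|t\|)\qquad\forall\,t\in\mathbb R^4.$$

**Proof**
Monotonicity of $\partial\rho$ gives $\tau_-\le0\le\tau_+$. By subtracting a constant from $\rho$ and dilating its graph, we may assume $\rho(0)=0$ and $r+\|t\|=1$. Such tuples $(\rho,\tau_-,\tau_+,t)$ form a compact set, with locally uniform convergence for $\rho$, by the Arzelà–Ascoli theorem and the subgradient inequality. It therefore suffices to prove that $F_\rho(t)=ry^*$ forces $r=0$ and $t=0$.

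Write $t_j=s+R\cos\vartheta_j$ for $j\le3$, with $R\ge0$ and $\vartheta_j=\vartheta+2\pi j/3$. Then $t_{j+1}-t_{j-1}=-\sqrt3R\sin\vartheta_j$. With $\hat\rho=\rho/(\sqrt3\eta)$, the equations become

$$t_4=\tfrac65s,\qquad\hat\rho(t_j)=z+R\sin\vartheta_j,\qquad\text{where }z=\hat\rho(t_4)+\frac r{5\sqrt3}.$$

Suppose $R=0$. Then $\rho(s)=\rho(6s/5)+\eta r/5$. Since $\rho(6s/5)\ge\rho(s)$, we get $r=0$. Thus $\pm\eta\in\partial\rho(0)$, so $\rho$ is strictly monotone on each half-line. Hence $s=0$ and $t=0$.

Suppose $R>0$. The three points $(t_j,\hat\rho(t_j))$ form an equilateral triangle with center $(s,z)$ and circumradius $R$. Order their abscissae as $t'<t''<t'''$. By convexity, the chords over $[t',t'']$ and $[t'',t''']$ have inclinations $\phi$ and $\phi+120^\circ$, both strictly between $-90^\circ$ and $90^\circ$. So the first inclination is below $-30^\circ$ and the second is above $30^\circ$.

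The corresponding chords of $\rho$ have slopes below $-\eta$ and above $\eta$. Therefore

$$t'<\tau_-\le0\le\tau_+<t'''.$$

It follows that $|s|<R$ and $r<\sqrt3R$. The point $(t_4,\hat\rho(t_4))$ thus differs from $(s,z)$ by less than $R/5$ in each coordinate. It lies in the open inscribed disc of the triangle, which has radius $R/2$. But the triangle is contained in the epigraph of $\hat\rho$, so its interior contains no point of the graph. This is a contradiction. $\square$

**Proof of Theorem 5.1**
For some $\delta>0$, the map $\lambda$ has an affine right inverse sending $\{\|y\|\le\delta\}$ into $H$. Take $\kappa=\min(10^{-4},\delta/2,c_0/2)$.

Put $\rho_n(t)=2\pi_n(t)-t$. Substituting $t=u-A(x,u)$ shows that the rounded solutions are exactly the points $u=\pi_n(t)$ with

$$F_{\rho_n}(t)=\lambda(x)+D(x,\pi_n(t)).\tag{7}$$

The same holds for the exact problem with $\pi$ in place of $\pi_n$. In that case the left side is $F(t)$ whenever all $t_i\le1$.

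(i) Given $x\in H$, apply Lemma 5.1 with $y=\lambda(x)+D(x,0)$ and $E(t)=D(x,0)-D(x,\pi(t))$. It yields a solution with $\|t\|\le48(10^{-3}+\kappa)<0.06$. Then $u=t^+$ belongs to $\mathcal Q(x)$, and $f(x,u)\ge1-0.24-\kappa>3/4$.

(ii) For large $n$, $\rho_n$ is convex and $1$-Lipschitz on $[-\ell,\ell]$, and $\rho_n'(o_n)=0$. Moreover, $\rho_n$ converges to the absolute value on this interval. Hence there are points $o_n^-<o_n<o_n^+$, all tending to $0$, at which this restriction has subgradients $-\eta$, $0$ and $\eta$. Put

$$r_n=o_n^+-o_n^->0,\qquad z_n=r_ny^*-(0,0,0,o_n/5).$$

Extend $\rho_n|_{[-\ell,\ell]}$ with slopes $-1$ and $1$, translate $o_n$ to the origin, and apply Lemma 5.2. This gives

$$\|F_{\rho_n}(t)-z_n\|\ge c_0\big(r_n+\|t-o_n\mathbf 1\|\big)\qquad\text{for }\|t\|\le\ell.\tag{8}$$

Let $D_n=B_2(A_n-A^0)$. Since $z_n\to0$ and $\|D_n\|\le\delta/2$, Brouwer's theorem on $\{\|y\|\le\delta\}$ gives, for large $n$, a point $x_n\in H$ with

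$$\lambda(x_n)+D_n\big(x_n,\pi_n(o_n)\mathbf 1\big)=z_n.$$

Let $u^n=\pi_n(t^n)$ be a rounded solution at $x_n$ that is worst for the leader. By (7),

$$\|F_{\rho_n}(t^n)-z_n\|\le\kappa\,\|\pi_n(t^n)-\pi_n(o_n)\mathbf 1\|.\tag{9}$$

If $\|t^n\|\le\ell$, the right side is at most $\kappa\|t^n-o_n\mathbf 1\|$. This contradicts (8), because $r_n>0$ and $\kappa<c_0$. So $\|t^n\|>\ell$.

The sequence $t^n=u^n-A_n(x_n,u^n)$ is bounded, and each of its cluster points $\bar t$ is nonzero. If all $\bar t_i\le1$, then (9) gives $\|F(\bar t)\|\le\kappa\|\bar t\|$. This contradicts Lemma 5.2 for the absolute value, where $r=0$. Hence every cluster point of $(u^n)_n$ has a coordinate equal to $1$, and $f^0\le0$ there. Therefore $\limsup_nf_n(x_n,u^n)\le\kappa$. $\square$

### Quasi-variational inequality constraints case

The instability survives when the constraints are allowed to move. For $h>4$, extend the affine data to $K=[-1,2]^h$ by $A_i^0\equiv1$ for $i>4$, leaving $f^0$ unchanged.

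**Corollary 5.1** *Let $d\ge4$ and $h\ge4$, and let $S(x,u)=\prod_i[\underline w_i(x,u),\overline w_i(x,u)]$. If $(A,f,\underline w,\overline w)$ is sufficiently $C^1$-close to $(A^0,f^0,0,\mathbf 1)$, then $\omega\ge3/4$ and $\omega^*\le10^{-4}$. In particular, Theorem 4.1 and Corollary 4.1 do not extend to any $d\ge4$.*

**Proof**
For each $x$, the change of variables $u_i'=(u_i-\underline w_i)/(\overline w_i-\underline w_i)$ is $C^1$-close to the identity on $K$. So it is injective, and its image contains the unit cube. On a box, being a solution depends only on the active bounds and the signs of the $A_i$. The problem therefore becomes the variational inequality on $[0,1]^h$ with operator $A(x,u(x,u'))$.

Its solutions have $u_i'=0$ for $i>4$, and the remaining data belong to $\mathcal U_\kappa$. Theorem 5.1(i) gives $\omega\ge3/4$. Subtracting $\frac2n(1-\pi(u_i'))^n$ from $A_i$ for $i\le4$ defines a perturbation, which becomes (6) in the new variables. Theorem 5.1(ii) and (2) give $\omega^*\le\kappa$.

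Finally, the affine problem on the fixed cube satisfies $L_3)$ and $L_4)$, and all its sufficiently small modifications are of the form just considered. $\square$

### Finite games case

Let each follower have two actions. Let $u_i$ be the probability of the second one, and $A_i$ its expected cost minus that of the first. After the leader commits to a mixed strategy $x$, the Nash equilibria of the followers solve a variational inequality on a cube. Their logit equilibria with noise $\mu>0$ solve $A_i+\mu\log\frac{u_i}{1-u_i}=0$.

**Corollary 5.2** *Among finite games with a leader having five actions and twelve followers having two actions each, there is a nonempty open set with the following property. The security value against Nash equilibria is at least $3/4$, while the security value against logit equilibria has upper limit at most $10^{-4}$ as $\mu\downarrow0$.*

**Proof**
Identify the leader's mixed strategies with a simplex $H\subset\mathbb R^4$. Denote the followers' probabilities by $u_i,y_i,z_i$, for $i\le4$. Give them the respective cost differences

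$$A_i^0(x,4z-2\cdot\mathbf 1),\qquad z_i-\tfrac12-\tfrac14u_i,\qquad\tfrac12-y_i,$$

and give the leader the cost $f^0$. These functions are affine, and no cost difference involves the player's own probability. So they come from a finite game.

For fixed $(x,u)$, the conditions for $y_i,z_i$ form a matching pennies game. Its only equilibrium is $y_i=\frac12$, $z_i=\frac12+\frac14u_i$. By compactness, for all nearby games and all small $\mu\ge0$, the solutions of these eight conditions are close to this interior point, uniformly in $(x,u)$. Here $\mu=0$ stands for Nash equilibrium.

Near that point, the conditions are equations $C^1$-close to an affine system invertible in $(y,z)$. They thus determine $(y,z)$ uniquely, as a function of $(x,u)$ that is $C^1$-close to the one above. Substituting it into the first four cost differences and the leader's cost gives a pair $(A_\mu,f_\mu)\in\mathcal U_\kappa$. Apply Theorem 5.1(i) for $\mu=0$, and Theorem 5.1(ii) with Example 5.1(b) along any sequence $\mu_n\downarrow0$. $\square$

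## 6 Concluding remarks

For generic smooth data satisfying $L_3)$ and $L_4)$, a leader with at most three variables can remove every isolated solution that a uniform perturbation can remove. With four variables this fails on an open set. On that set, the tolerance in the scheme of Lignola and Morgan [14] cannot be replaced by a genericity assumption or by a rounding. By (6), no procedure that knows $A$ only up to a positive uniform error can certify there that $\omega\ge1/2$, although $\omega\ge3/4$.

The operator $A^0$ is not monotone, and this is unavoidable. Adding a small positive multiple of $u$ to a monotone operator makes the variational inequality uniquely solvable, and then $\omega=\omega^*$.

We have not determined the threshold without $L_4)$, nor decided generic stability when $d\ge4$ and $h\le3$. Theorem 5.1 makes no claim about approximations that are nonconvex near the corner or that differ from one coordinate to another.
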